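\documentclass{amsart}
\usepackage{amsmath,amssymb,amsfonts,amsthm,hyperref}

\title[Exponential Hedging with an Unknown Horizon]{Exponential Hedging for the Ornstein--Uhlenbeck Process with an Unknown Time Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}

\begin{document}

\begin{abstract}
An investor with exponential utility trades an Ornstein--Uhlenbeck asset under linear temporary price impact. Her position is marked to market, and she must use one strategy for all time horizons. We prove that her smallest asymptotic loss in certainty equivalent, relative to an investor who knows the horizon $T$, is of order $\sqrt T$, and we find the exact constant for the upper limit. Every strategy which is affine in the price path loses at least order $T$ along a sequence of horizons. Without price impact the loss is of leading order: the largest fraction of the optimal certainty equivalent that one strategy can secure at all long horizons is $5-2\sqrt6$.
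\end{abstract}

\keywords{Exponential Utility, Linear Price Impact, Mean Reversion, Unknown Horizon, Regret.}

\maketitle

\section{Introduction and the Main Results}\label{sec:1}

Consider a market with a savings account that pays no interest and one risky asset, whose price solves
\begin{equation}\label{model}
dS_t=(\mu-S_t)\,dt+dW_t,\qquad t\ge 0 .
\end{equation}
Here $\mu$ and $S_0$ are real constants, and $W$ is a Brownian motion on $(\Omega,\mathcal F,\PP)$ with augmented natural filtration $(\mathcal F_t)_{t\geq 0}$.

Guasoni, Nagy and R\'asonyi \cite{GNR} showed that, without frictions, the certainty equivalent of an exponential investor in this market grows quadratically in the horizon $T$. Nonlinear mean reversion is treated in \cite{GNR,HR}. Dolinsky \cite{D25} solved the problem under linear temporary price impact and found linear growth, and in \cite{D26} he found linear growth under delayed information. In all these works the growth rate is achieved by a \emph{family} of strategies, one for each $T$. We ask how much of it can be achieved by a single strategy, that is, by an investor who does not know when her performance will be evaluated.

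We use the price impact model of \cite{AC}, in the form of \cite{D25}. Let $\mathcal A$ be the set of optional processes $\phi=(\phi_t)_{t\ge0}$ such that $\int_0^T\phi_t^2dt<\infty$ a.s. for every $T$. Trading at rate $\phi$ leads to the position $\Phi_t=\int_0^t\phi_u\,du$, and orders are filled at $S_t+\phi_t/(2\delta)$, where $\delta>0$ is the market depth. The marked-to-market wealth and its certainty equivalent, for unit risk aversion, are
\[
V^\phi_T:=\int_0^T\phi_t(S_T-S_t)\,dt-\frac1{2\delta}\int_0^T\phi_t^2\,dt,
\qquad
c(T,\phi):=-\log\E_{\PP}\big[e^{-V^\phi_T}\big].
\]
Set $\rho:=\sqrt{1+\delta}$ and $\lambda:=(\rho-1)/2$. By Theorem 1.1 in \cite{D25}, the value for a known horizon is
\[
c(T):=\max_{\phi\in\mathcal A}c(T,\phi)=\frac12\mathcal V(T)(\mu-S_0)^2+\frac12\int_0^T\mathcal V(t)\,dt,
\]
where
\[
\mathcal V(t)=\frac{\rho\sinh(\rho t)+\rho^2(\rho^2+\delta t)\cosh(\rho t)}{\rho(\rho^2+\delta t)\sinh(\rho t)+(1+\delta^2)\cosh(\rho t)+2\delta}-1 .
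\]
Since $\mathcal V(t)=\rho-1+O(1/t)$ as $t\to\infty$, this gives
\begin{equation}\label{known}
c(T)=\lambda T+O(\log(2+T)).
\end{equation}

The \emph{regret} of $\phi\in\mathcal A$ at the horizon $T$ is
\[
R(T,\phi):=c(T)-c(T,\phi)\in[0,\infty].
\]
We call $\phi$ \emph{affine} if $\phi_t=a_t+\int_0^t l_{t,u}\,dS_u$ for deterministic functions $a$ and $l$ which are square integrable on bounded sets. The optimal strategies of \cite{D25} have this form. Our main result is the following.

\begin{thm}\label{thm1}
Let $\delta>0$ and set
\[
I:=\int_0^1\sqrt{v^2+\delta(1-v)^2}\,dv,\qquad
\gamma:=\frac1{2+4I},\qquad
A:=\pi\sqrt{\frac{\delta^3\gamma}{1+\delta}} .
\]
Then the following hold for all $\mu$ and $S_0$.
\begin{enumerate}
\item[(i)] If nothing is known about the horizon, the optimal regret is given by
\[
\inf_{\phi\in\mathcal A}\ \limsup_{T\to\infty}\frac{R(T,\phi)}{\sqrt T}=A .
\]
\item[(ii)] If the horizon is only known to lie in $[0,T]$, the constant is halved:
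\[
\lim_{T\to\infty}\frac1{\sqrt T}\inf_{\phi\in\mathcal A}\ \sup_{0\le t\le T}R(t,\phi)=\frac A2 .
\]
\item[(iii)] Every affine strategy satisfies $\limsup_{T\to\infty}R(T,\phi)/T>0$. The affine strategy $\phi_t=\delta(\mu-S_t)$ satisfies $c(T,\phi)=-\infty$ for all large $T$.
\end{enumerate}
\end{thm}

The frictionless market behaves differently. On each $\mathcal F_T$ let $\hat\PP\sim\PP$ be the measure under which $S-S_0$ is a Brownian motion. Let $\mathcal A_\infty$ be the set of predictable, $S$-integrable positions $\Phi$ such that $\int\Phi\,dS$ is a $\hat\PP$-supermartingale on every bounded interval, and put
\[
c_\infty(T,\Phi):=-\log\E_\PP\Big[\exp\Big(-\int_0^T\Phi_t\,dS_t\Big)\Big].
\]
For a known horizon the optimal value is $T^2/4+(\mu-S_0)^2T/2$ (see Section 3 in \cite{GNR} or Section 2 in \cite{D26}).

\begin{thm}\label{thm2}
For all $\mu$ and $S_0$,
\[
\max_{\Phi\in\mathcal A_\infty}\ \liminf_{T\to\infty}\frac{c_\infty(T,\Phi)}{T^2/4}=5-2\sqrt6\approx 0.101 .
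\]
The maximum is attained by
\begin{equation}\label{cubic}
\Phi_t=(\mu-S_t)\left(1+\frac{(3-\sqrt6)\,t-(S_t-\mu)^2}{\sqrt6}\right).
\end{equation}
\end{thm}

We now discuss the financial meaning of these results. By Theorem \ref{thm1}(i), the growth rate $\lambda$ of \cite{D25} is achieved by a single strategy. This strategy cannot be found by sending $T\to\infty$ in the optimal feedback of \cite{D25}. That limit is $\delta(\mu-S_t)$, and by (iii) its expected utility is eventually $-\infty$. Although each fixed-horizon problem is linear-quadratic and Gaussian, only nonlinear strategies achieve the rate $\lambda$ at all long horizons.

The constant $A$ balances two costs, which we describe informally. An investor who knows $T$ reduces her inventory as $T$ approaches, whereas one who does not has to keep it small at all times. Keeping it between $-K$ and $K$ costs $\pi^2\delta^3/(8(1+\delta)K^2)$ per unit of time. The factor $\pi^2$ comes from the first Dirichlet eigenvalue of an interval. On the other hand, an inventory of size $K$ may meet a sudden adverse price move just before the evaluation. This costs $\gamma K^2$, provided that the investor unwinds in the best way during the move. Hence $K$ should be of order $T^{1/4}$. Our strategies add to $\delta(\mu-S_t)$ a restoring term which becomes strong at this scale; see \eqref{feedback}. For $\delta=1$ we have $A\approx0.97$.

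Without price impact, not knowing the horizon costs about ninety percent of the certainty equivalent. The position \eqref{cubic} bets on mean reversion for moderate deviations from $\mu$. It changes sign, and follows the price, once the deviation exceeds a threshold of order $\sqrt t$.

\begin{remark}
The normalizations cause no loss of generality. By the scalings in Section 1 of \cite{D25}, for risk aversion $\alpha$, mean-reversion speed $\kappa$ and volatility $\sigma$ the constant $A=A(\delta)$ becomes $\alpha^{-1}\sqrt\kappa\,A(\alpha\sigma^2\delta/\kappa^2)$. For each $\varepsilon>0$ we construct a feedback strategy which comes within $\varepsilon$ of the infimum in Theorem \ref{thm1}(i). We do not claim that this infimum is attained.
\end{remark}

\begin{remark}
The role of the horizon has been studied from other angles. Larsen and Yu \cite{LY} show that leaving an optimal strategy early can be arbitrarily costly. Finite-horizon bounds for stationary long-run policies in other models appear in \cite{GM,GR}, and the eigenfunction change of measure in Section \ref{sec:2} is standard in that literature. A random horizon with a given law is treated in \cite{BEJM}. Forward performance criteria (see \cite{NT}) remove the horizon by letting the utility evolve, whereas we keep it fixed.

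Our criterion follows the anytime regret of online learning. There, Harvey, Liaw, Perkins and Randhawa \cite{HLPR} solved the two-experts problem through square root boundaries and related it to a sharp inequality of Davis \cite{Da}. Theorem \ref{thm2} rests in a similar way on the case $p=4$ of Davis's inequalities, and we use the extremal stopping time of Shepp \cite{Sh}. In the proof of Theorem \ref{thm1}(iii) we test an exponential moment along one Gaussian direction, as is done in the proof of Theorem 2.2 in \cite{D26}.
\end{remark}

\section{Proof of Theorem \ref{thm1}}\label{sec:2}

The proof uses a change of measure, a supermartingale for the upper bounds and an entropy inequality for the lower bounds. Two deterministic lemmas are postponed to Section \ref{sec:4}. From now on we replace $S$ by $S-\mu$ and assume $\mu=0$. The letter $C$ denotes finite constants which may change from line to line. Put
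\[
\nu:=\frac\delta\rho,\qquad b:=\nu-\lambda>0,\qquad G(x,y):=-xy-bx^2,\qquad \Gamma:=\frac{A^2}8=\frac{\pi^2\delta\nu^2\gamma}{8},
\]
and note that $\delta-\nu^2=\nu^2/\delta$.

On each $\mathcal F_T$ define $\PP^*\sim\PP$ by
\[
\frac{d\PP^*}{d\PP}=\exp\Big(-2\lambda\int_0^TS_t\,dW_t-2\lambda^2\int_0^TS_t^2dt\Big)
=\exp\Big(\lambda(T+S_0^2-S_T^2)-\frac\delta2\int_0^TS_t^2dt\Big).
\]
This is the usual change of the mean-reversion speed from $1$ to $\rho$, and $B_t:=W_t+2\lambda\int_0^tS_u\,du$ is a $\PP^*$-Brownian motion. We use $\PP^*$ only on bounded time intervals and write $\E^*$ for its expectation. For $\phi\in\mathcal A$ set
\[
m_t:=S_t+\phi_t/\delta,\qquad Y_t:=\Phi_t-\nu S_t .
\]
Then
\begin{equation}\label{dyn}
dS_t=-\rho S_t\,dt+dB_t,\qquad dY_t=\delta m_t\,dt-\nu\,dB_t .
\end{equation}
Since $-V^\phi_T=-\Phi_TS_T+\frac\delta2\int_0^T(m_t^2-S_t^2)dt$, we obtain $c(T,\phi)=\lambda(T+S_0^2)-r(T,\phi)$, where
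\[
r(T,\phi):=\log\E^*\big[e^{L_T}\big],\qquad L_T:=\frac\delta2\int_0^Tm_t^2\,dt+G(S_T,Y_T).
\]
By \eqref{known}, $R(T,\phi)=r(T,\phi)+O(\log(2+T))$ uniformly in $\phi$. It is therefore enough to prove the theorem with $r$ in place of $R$. We begin with the construction of the strategies.

\begin{lem}\label{lemU}
For every $\Gamma'>\Gamma$ there is $k_0>0$ with the following property. Let $k\geq k_0$ be a $C^1$ function on $[0,T]$ or on $[0,\infty)$ with $|\dot k|\le k^{-2}$. Then there is $\phi\in\mathcal A$ such that, for every $t$ in the domain of $k$,
\[
r(t,\phi)\le 1+k(t)^2+\Gamma'\int_0^t\frac{du}{k(u)^2}.
\]
\end{lem}

\begin{proof}
Choose $a>\pi/2$, and $q$, $z_0$ as in Lemma \ref{lemq}, such that
\[
\Gamma'':=\tfrac12\delta\nu^2q(0)a^2<\Gamma' .
\]
All constants below are independent of $k$. For a function $F$ of $(x,y)$ write
\[
\mathcal DF:=F_x-\nu F_y,\qquad
\mathcal HF:=\tfrac12\mathcal D^2F+\tfrac12(\mathcal DF)^2-\rho xF_x-\tfrac\delta2F_y^2 .
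\]
We construct a function $U\ge G-k^2$ with $U_t+\mathcal HU\le\Gamma'/k^2$.

\emph{Step 1: a measure of exposure.}
For $y\ne0$ put $z=-x/y$ and $Z(x,y):=|y|\sqrt{q(z)}$, and let $Z(x,0):=0$. Since $G=y^2(z-bz^2)$ for $y\neq 0$, we have $G\le Z^2$ everywhere. The function $q$ is positive and $q'$ has compact support. Hence, for $y\neq0$,
\[
|y|/C\le Z\le C|y|,\qquad |\nabla Z|\le C,\qquad |\nabla^2Z|\le C/Z .
\]
Moreover $(Z^2)_x=-yq'(z)$ and $(Z^2)_y=y(2q(z)-zq'(z))$. With $h$ as in \eqref{h}, Lemma \ref{lemq} thus gives $c_0>0$ such that
\begin{equation}\label{Zineq}
xZ_x\ge0,\qquad
\frac12(\mathcal DZ)^2-\frac\delta2Z_y^2-\frac{\rho xZ_x}{2Z}=\frac{h(z,q(z),q'(z))}{4q(z)}\le-c_0 .
\end{equation}

\emph{Step 2: a penalty for exposure.}
As $a>\pi/2$, there are $v_0\in(0,1)$ and a smooth nondecreasing function $\omega:[0,\infty)\to[0,\pi/2]$ with
\[
\{\omega=0\}=[0,v_0],\qquad \{\omega=\pi/2\}=[1,\infty),\qquad \max\omega'<a .
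\]
For $k>0$ let $\psi(k,u):=0$ if $0\le u\le v_0k$, and otherwise define $\psi$ by
\[
\frac1{\psi(k,u)}=\frac1{2u}+\frac k{\delta a}\cot\omega(u/k).
\]
For $u>0$ we have $\psi=2u\delta a\sin\omega/(\delta a\sin\omega+2uk\cos\omega)$, so $\psi$ is smooth. Also $0\le\psi\le2u$, and $\psi=2u$ for $u\ge k$. For $u>v_0k$ we have $\psi\cot\omega\le\delta a/k$ and
\[
\psi_u=\psi^2\Big(\frac1{2u^2}+\frac{\omega'}{\delta a\sin^2\omega}\Big),\qquad
\psi_k=-\frac{\psi^2}{\delta a}\Big(\cot\omega+\frac uk\,\frac{\omega'}{\sin^2\omega}\Big).
\]
Writing $1/\sin^2\omega=1+\cot^2\omega$, we get
\begin{equation}\label{psi}
0\le\psi_u\le\frac{\delta a^2}{k^2}+\psi^2\Big(\frac1{2v_0^2k^2}+\frac{\omega'(u/k)}{\delta a}\Big).
\end{equation}
We also get $|\psi_k|\le(u\psi)_u/k$, and $\psi_k=0$ for $u\ge k$. So $\Psi(k,u):=\int_0^u\psi(k,v)\,dv$ satisfies
\begin{equation}\label{Psi}
\Psi\ge u^2-k^2,\qquad |\Psi_k|\le\psi .
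\end{equation}

\emph{Step 3: the differential inequality.}
Let $F(k,x,y):=\Psi(k,Z(x,y))$. This function vanishes near $y=0$, so it is smooth. Below, $\psi$ and $\psi_u$ are evaluated at $(k,Z)$. We claim that there is $c_1>0$ such that, for all large $k$,
\begin{equation}\label{HF}
\mathcal HF\le\frac{\Gamma''}{k^2}-c_1\psi^2+\frac{Cx^2}{k^4}.
\end{equation}
If $Z\le v_0k$ then $\mathcal HF=\psi=0$. So assume $Z>v_0k$.

If $z<z_0$ then $Z=\sqrt{q(0)}\,|y|$ locally, and therefore
\[
\mathcal HF=\tfrac12q(0)\nu^2\big(\psi_u-\psi^2/\delta\big).
\]
Here \eqref{HF} follows from \eqref{psi} and $\max\omega'<a$.

If $z\ge z_0$ then $|x|\ge z_0|y|\geq k/C$. Using $\psi\ge\psi^2/(2Z)$ and \eqref{Zineq}, and then \eqref{psi} and Young's inequality, we get for large $k$
\begin{align*}
\mathcal HF&=\tfrac12\psi_u(\mathcal DZ)^2+\tfrac12\psi\,\mathcal D^2Z+\psi^2\big(\tfrac12(\mathcal DZ)^2-\tfrac\delta2Z_y^2\big)-\psi\rho xZ_x\\
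&\le C\psi_u+\frac{C\psi}k-c_0\psi^2
\le\frac C{k^2}+\Big(C\omega'(Z/k)-\frac{c_0}2\Big)\psi^2 .
\end{align*}
Fix $v_1\in(v_0,1)$ such that $C\omega'\le c_0/4$ on $[v_1,\infty)$. Where $Z/k\le v_1$ we have $\psi\le\delta a\tan\omega(v_1)/k$. Hence, in both ranges of $Z/k$, $\mathcal HF\le C/k^2-c_0\psi^2/4$. Since $|x|\ge k/C$, this proves \eqref{HF}.

Now let $k=k(t)$ and $U(t,x,y):=F(k(t),x,y)+x^2/k(t)^3$. Then
\[
\mathcal HU=\mathcal HF+\frac{2x}{k^3}\mathcal DF+\frac1{k^3}+\frac{2x^2}{k^6}-\frac{2\rho x^2}{k^3},
\]
where $|\mathcal DF|\le C\psi$. By \eqref{Psi}, $U_t\le\psi/k^2+3x^2/k^6$. We absorb the terms which are linear in $\psi$ into $-c_1\psi^2$ and obtain, for $k_0$ large,
\begin{equation}\label{HU}
U_t+\mathcal HU\le\frac{\Gamma''}{k^2}+\frac C{k^3}+x^2\Big(\frac C{k^4}-\frac{2\rho}{k^3}\Big)\le\frac{\Gamma'}{k^2}.
\end{equation}

\emph{Step 4: the strategy.}
On the domain of $k$ define $\phi=\dot\Phi$ by
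\begin{equation}\label{feedback}
\dot\Phi_t=-\delta S_t-\delta\,U_y(t,S_t,\Phi_t-\nu S_t),\qquad\Phi_0=0,
\end{equation}
and let $\phi=0$ elsewhere. The function $U_y$ is continuous and locally Lipschitz in $y$, and $|U_y|\le C|y|$. So \eqref{feedback} has a unique global solution along each price path, and $\phi\in\mathcal A$. For this strategy $m=-U_y$. By \eqref{dyn}, \eqref{HU} and It\^o's formula,
\[
\exp\Big(\frac\delta2\int_0^tm_u^2\,du+U(t,S_t,Y_t)-\Gamma'\int_0^t\frac{du}{k(u)^2}\Big)
\]
is a positive local supermartingale under $\PP^*$, hence a supermartingale. For $k_0$ large we have $U(0,S_0,Y_0)=S_0^2/k(0)^3\le1$. Finally $G\le Z^2\le U+k^2$ by \eqref{Psi}, and the lemma follows.
\end{proof}

For the lower bounds we use the following consequence of Jensen's inequality. If $\QQ\ll\PP^*$ has finite relative entropy and $X^-$ is $\QQ$-integrable, then
\begin{equation}\label{entropy}
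\log\E^*[e^X]\ge\E_\QQ[X]-\E_\QQ\Big[\log\frac{d\QQ}{d\PP^*}\Big].
\end{equation}
The adverse price move is described by the solution of
\begin{equation}\label{g}
\dot g=\sqrt{g^2+\delta(1-g)^2},\qquad g(0)=0 .
\end{equation}
It reaches $1$ at a finite time $t_*$, and we set $g:=1$ on $[t_*,\infty)$.

\begin{lem}\label{lemL}
Let $\chi:[0,1]\to(0,\infty)$ be $C^1$, and let $f:[0,2]\to\mathbb R$ be continuous with
\begin{equation}\label{fcond}
f(u)<\chi(u)+\Gamma\int_0^u\frac{dv}{\chi(v)}\quad\text{for } u\in[0,1],
\qquad f(1)<\Gamma\int_0^1\frac{dv}{\chi(v)} .
\end{equation}
Fix $t_0\ge0$ and $N>0$. Then, for all large $T$, there is no $\phi\in\mathcal A$ which satisfies both $\PP^*(|S_{t_0}|+|Y_{t_0}|\le N)\ge1/2$ and
\[
r(t,\phi)\le\sqrt T f(t/T)\quad\text{for all } t\in[t_0,2T].
\]
\end{lem}

\begin{proof}
Suppose that $\phi$ is such a strategy. The constants below depend neither on $T$ nor on $\phi$. For $a\in(0,\pi/2)$ put $\Gamma':=\frac12\delta\nu^2\gamma a^2$ and $\Sigma(u):=\Gamma'\int_0^u dv/\chi(v)$. By \eqref{fcond} we can fix $a$ and $\varepsilon>0$ such that
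\begin{equation}\label{margin}
f(u)+2\varepsilon\le\Sigma(u)+\chi(u)\mathbf 1_{\{u<1\}},\qquad u\in[0,1].
\end{equation}
For $t\le T$ define $K(t)>0$ by $\gamma K(t)^2=\sqrt T\chi(t/T)$, and let
\[
w(t,y):=-\delta\log\cos\big(ay/K(t)\big),\qquad |y|\le K(t).
\]
Then $K$ is of order $T^{1/4}$, $0\le w\le C$, $|w_y|\le C$, $|w_t|\le C/T$, and
\begin{equation}\label{w}
\frac{\nu^2}2\Big(w_{yy}-\frac{w_y^2}\delta\Big)=\frac{\delta\nu^2a^2}{2K(t)^2}=\frac d{dt}\Big(\sqrt T\,\Sigma(t/T)\Big).
\end{equation}

Let $E:=\{|S_{t_0}|+|Y_{t_0}|\le N\}$ and take $T$ so large that $K(t_0)>N$. Set
\[
\tau:=T\wedge\inf\{t\ge t_0:|Y_t|\ge K(t)\},\qquad M:=2\gamma Y_\tau\mathbf 1_{\{\tau<T\}} .
\]
On $\{\tau=T\}$ let $\sigma:=T$. On $\{\tau<T\}$ let $\sigma$ be the smallest integer multiple of $1/T$ which is at least $\tau+t_*$. For large $T$ the stopping time $\sigma$ takes at most $3T^2$ values, all in $[t_0,2T]$. Summing the assumed bound over these values gives
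\begin{equation}\label{union}
\E^*\big[\exp\big(L_\sigma-\sqrt Tf(\sigma/T)\big)\big]\le3T^2 .
\end{equation}
Define a bounded predictable process and a probability measure by
\begin{align*}
\beta_t&:=-\mathbf 1_E\Big(\nu w_y(t,Y_t)\mathbf 1_{\{t_0<t\le\tau\}}+M(\dot g+\rho g)(t-\tau)\mathbf 1_{\{\tau<t\le\sigma\}}\Big),\\
\frac{d\QQ}{d\PP^*}&:=\frac{\mathbf 1_E}{\PP^*(E)}\exp\Big(\int_0^{2T}\beta_t\,dB_t-\frac12\int_0^{2T}\beta_t^2\,dt\Big).
\end{align*}
By Girsanov's theorem, applied under $\PP^*(\cdot\,|E)$, the process $\tilde B_t:=B_t-B_{t_0}-\int_{t_0}^t\beta_u\,du$, $t\ge t_0$, is a $\QQ$-Brownian motion. The relative entropy of $\QQ$ is at most $\log2+\frac12\E_\QQ\int_{t_0}^\sigma\beta_t^2dt$. We now bound $L_\sigma-\frac12\int_{t_0}^\sigma\beta^2_tdt$ from below, $\QQ$-a.s.

On $[t_0,\tau]$ the $\QQ$-drift of $w(t,Y_t)$ is $w_t+\delta mw_y+\nu^2w_y^2+\frac{\nu^2}2w_{yy}$. Adding $\frac\delta2m^2-\frac12\beta^2$ to it gives
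\[
\frac\delta2(m+w_y)^2+w_t+\frac{\nu^2}2\Big(w_{yy}-\frac{w_y^2}\delta\Big).
\]
So \eqref{w} and the bounds on $w$ yield
\begin{equation}\label{slow}
\frac\delta2\int_0^\tau m_t^2dt-\frac12\int_{t_0}^\tau\beta_t^2dt\ge\sqrt T\,\Sigma(\tau/T)-C-\nu\int_{t_0}^\tau w_y\,d\tilde B_t .
\end{equation}
The stochastic integral has mean zero under $\QQ$.

Next, on $[t_0,\sigma]$ the process $\xi_t:=S_t+Mg((t-\tau)^+)$ solves
\[
d\xi_t=\big(-\rho\xi_t+\beta_t\mathbf 1_{\{t\le\tau\}}\big)dt+d\tilde B_t .
\]
It differs by at most $C$ from the Ornstein--Uhlenbeck process $\int_{t_0}^te^{-\rho(t-u)}d\tilde B_u$. Therefore $\bar\xi:=\sup_{[t_0,\sigma]}|\xi|$ satisfies $\E_\QQ[\bar\xi^2]\le C\log T$. We claim that
\begin{equation}\label{fast}
\frac\delta2\int_\tau^\sigma m_t^2dt+G(S_\sigma,Y_\sigma)-\frac12\int_\tau^\sigma\beta_t^2dt
\ge\sqrt T\chi(\tau/T)\mathbf 1_{\{\tau<T\}}-C\big(1+T^{1/4}\bar\xi+\bar\xi^2\big).
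\end{equation}
On $\{\tau<T\}$ we have $|Y_\tau|=K(\tau)$ and $0\le\sigma-\tau-t_*\le1/T$, so \eqref{fast} follows from Lemma \ref{lemg}. On $\{\tau=T\}$ it follows from $|Y_T|\le K(T)$ and $|S_T|\le\bar\xi$.

We insert \eqref{slow} and \eqref{fast} into \eqref{entropy} and use \eqref{union}. This gives
\[
\log(6T^2)\ge\sqrt T\,\E_\QQ\big[\Sigma(\tau/T)+\chi(\tau/T)\mathbf 1_{\{\tau<T\}}-f(\sigma/T)\big]-CT^{1/4}\log T .
\]
Since $0\le\sigma-\tau\le t_*+1$ and $f$ is uniformly continuous, \eqref{margin} shows that the expectation is at least $\varepsilon$ for large $T$. This is a contradiction.
\end{proof}

\begin{proof}[\textbf{Completion of the proof of Theorem \ref{thm1}}]
\emph{Upper bounds.} Let $\Gamma'>\Gamma$. For (i) we apply Lemma \ref{lemU} with $k(t)^4=2\Gamma'(t_0+t)$, and for (ii) with $k(t)^4=2\Gamma'(t_0+T-t)$ on $[0,T]$. In both cases $|\dot k|=\Gamma'/(2k^3)$, so the lemma applies for a large $t_0$ which does not depend on $T$. The two strategies satisfy, respectively,
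\[
r(t,\phi)\le1+\sqrt{8\Gamma'(t_0+t)}\ \ \text{for all }t,\qquad
\sup_{t\le T}r(t,\phi)\le1+\sqrt{2\Gamma'(t_0+T)} .
\]
Now let $\Gamma'\downarrow\Gamma=A^2/8$.

\emph{Lower bound in} (ii). For $\eta>0$ let $\chi(u):=\sqrt{2\Gamma(1+\eta-u)}$. Then $\Gamma\int_0^udv/\chi(v)=\chi(0)-\chi(u)$, so \eqref{fcond} holds for every constant $f<\chi(0)-\chi(1)$. Lemma \ref{lemL} with $t_0=0$ shows that, for large $T$, every strategy has $r(t,\phi)>f\sqrt T$ for some $t\le 2T$. In fact, the proof of that lemma uses the bound on $r(t,\phi)$ only at the possible values of $\sigma$, so we may take $t\le T+t_*+1$. Since $(T+t_*+1)/T\to1$, the lower limit in (ii) is at least $\chi(0)-\chi(1)$. As $\eta\downarrow0$ this tends to $\sqrt{2\Gamma}=A/2$.

\emph{Lower bound in} (i). Suppose that $r(t,\phi)\le A_1\sqrt t$ for all $t\ge t_0$, where $0<A_1<A$. Fix $A_2\in(A_1,A)$ and solve
\[
\dot y(t)=\frac{\Gamma}{A_2\sqrt{1+t}-y(t)},\qquad y(0)=0 .
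\]
As long as $\eta(t):=y(t)/\sqrt{1+t}$ lies in $[0,A_1]$, we have
\[
(1+t)\dot\eta=\frac{2\Gamma-\eta(A_2-\eta)}{2(A_2-\eta)}\ge\frac{A^2-A_2^2}{8A_2}>0 .
\]
So $\eta$ reaches $A_1$ at a first time $t_1<\infty$. Set
\[
\chi(u):=\frac{A_2\sqrt{1+t_1u}-y(t_1u)}{\sqrt{t_1}},\qquad f(u):=A_1\sqrt u .
\]
Then $\Gamma\int_0^udv/\chi(v)=y(t_1u)/\sqrt{t_1}$ and $y(t_1)=A_1\sqrt{1+t_1}$, so \eqref{fcond} holds. Also $\sqrt Tf(t/T)=A_1\sqrt t$ for every $T$. For $N$ large enough, $\phi$ contradicts Lemma \ref{lemL}.

\emph{Proof of} (iii). Let $\phi$ be affine. By \eqref{dyn}, each of the processes $X=S,m,Y$ has the form $X_t=\E^*[X_t]+\int_0^tl^X_{t,u}\,dB_u$ with a deterministic kernel. For $v\in L^2[0,T]$ put $X^v_t:=\int_0^tl^X_{t,u}v_u\,du$. Then $\dot S^v=-\rho S^v+v$ and $\dot Y^v=\delta m^v-\nu v$.

Let $T=t+t_*$ and assume $r(T,\phi)<\infty$. Apply \eqref{entropy} to $L_T$ and to the measure under which $B$ has drift $nv$. Dividing by $n^2$ and letting $n\to\infty$ gives
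\begin{equation}\label{quad}
\frac\delta2\int_0^T(m^v_u)^2du+G(S^v_T,Y^v_T)\le\frac12\int_0^Tv_u^2\,du .
\end{equation}
Let $s$ be the standard deviation of $Y_t$ under $\PP^*$, and suppose $s>0$. Take $v=l^Y_{t,\cdot}/s$ on $[0,t]$ and $v_u=-2\gamma s(\dot g+\rho g)(u-t)$ on $(t,T]$. Then $\int_0^tv_u^2du=1$ and $Y^v_t=s$, and for $u\in[0,t_*]$
\[
|S^v_{t+u}+2\gamma s\,g(u)|=e^{-\rho u}|S^v_t|\le1 .
\]
Lemma \ref{lemg} and \eqref{quad} give $\gamma s^2-C(1+s)\le1/2$. So there is $C_1=C_1(\delta)$ such that
\begin{equation}\label{var}
r(t+t_*,\phi)<\infty\quad\Longrightarrow\quad\operatorname{Var}^*(Y_t)\le C_1^2 .
\end{equation}
For $\phi=-\delta S$ we have $m=0$ and $\operatorname{Var}^*(Y_t)=\nu^2t$. This proves the second assertion of (iii).

For the first assertion we may assume that $r(T,\phi)<\infty$ for all large $T$. Fix $n$ with $\nu\sqrt n\ge2C_1+1$. By \eqref{var}, for large $t$ the random variable
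\[
\delta\int_t^{t+n}m_u\,du=Y_{t+n}-Y_t+\nu(B_{t+n}-B_t)
\]
has standard deviation at least $1$. Hence $\E^*\int_t^{t+n}m_u^2du\ge1/(n\delta^2)$, and so $\mathcal E_T:=\E^*\int_0^Tm_u^2du$ satisfies $\liminf_{T\to\infty}\mathcal E_T/T>0$. The variances of $S_T$ and $Y_T$ are bounded for large $T$, while $\E^*[S_T]=S_0e^{-\rho T}$ and $|\E^*[Y_T]|\le|Y_0|+\delta\sqrt{T\mathcal E_T}$. By Jensen's inequality,
\[
r(T,\phi)\ge\E^*[L_T]\ge\frac\delta2\mathcal E_T-C\big(1+\sqrt{\mathcal E_T}\big),
\]
and (iii) follows.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{sec:3}

Again let $\mu=0$. On $\mathcal F_T$ we have
\begin{equation}\label{density}
\frac{d\PP}{d\hat\PP}=\exp\Big(-\int_0^TS_t\,dS_t-\frac12\int_0^TS_t^2\,dt\Big).
\end{equation}
Put $\zeta:=3-\sqrt6$ and $\kappa_*:=\zeta^2/12=(5-2\sqrt6)/4$. The function
\[
H(t,x):=\frac{(x^2-\zeta t)^2}{4\sqrt6}\ge0
\quad\text{satisfies}\quad H_t+\frac12H_{xx}=\frac{x^2}2-2\kappa_*t .
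\]
The position \eqref{cubic} equals $H_x(t,S_t)-S_t$. It is a polynomial in $(t,S_t)$, so it belongs to $\mathcal A_\infty$. By It\^o's formula and \eqref{density},
\[
\exp\Big(-\int_0^T\Phi_t\,dS_t\Big)\frac{d\PP}{d\hat\PP}=\exp\big(H(0,S_0)-H(T,S_T)-\kappa_*T^2\big).
\]
Thus $c_\infty(T,\Phi)\ge\kappa_*T^2-H(0,S_0)$ for every $T$.

Conversely, let $\Phi\in\mathcal A_\infty$ and $\kappa>0$ be such that $c_\infty(t,\Phi)\ge\kappa t^2$ for all $t\ge t_0\geq 1$. We must show that $\kappa\le\kappa_*$. Let $\sigma$ be an integer-valued stopping time with $t_0\le\sigma\le N$. Summing over its values and using \eqref{density}, we get
\[
\E_{\hat\PP}\Big[\exp\Big(\kappa\sigma^2-\int_0^\sigma(\Phi_t+S_t)\,dS_t-\frac12\int_0^\sigma S_t^2\,dt\Big)\Big]\le N .
\]
By Jensen's inequality and optional stopping,
\begin{equation}\label{stop}
\kappa\,\E_{\hat\PP}[\sigma^2]\le\frac12\E_{\hat\PP}\Big[\int_0^\sigma S_t^2\,dt\Big]+\log N .
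\end{equation}

Let $\tau$ be a bounded stopping time of a standard Brownian motion $X$ in its own filtration. Let $\tau^{(n)}$ be the same stopping rule applied to the $\hat\PP$-Brownian motion $n^{-1/2}(S_{nt}-S_0)$. Take $\sigma=\lceil n\tau^{(n)}+t_0\rceil$ in \eqref{stop}, so that $N=O(n)$. Dividing by $n^2$ and letting $n\to\infty$ gives
\begin{equation}\label{davis}
\kappa\,\E[\tau^2]\le\frac12\E\Big[\int_0^\tau X_t^2\,dt\Big]=\frac1{12}\E[X_\tau^4].
\end{equation}

The best constant in \eqref{davis} is known \cite{Da,Sh}, and we recall the short argument. Let $\tau_0:=\inf\{t:X_t^2=\zeta(1+t)\}$. The martingale $X_t^4-6(1+t)X_t^2+3(1+t)^2$ starts at $3$, and it vanishes at $\tau_0$ because $\zeta^2-6\zeta+3=0$. Up to time $\tau_0$ it is bounded in absolute value by $C(1+\tau_0)^2$. By dominated convergence we must therefore have $\E[\tau_0^2]=\infty$. For $\tau=\tau_0\wedge j$, \eqref{davis} gives
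\[
\kappa\,\E[(\tau_0\wedge j)^2]\le\kappa_*\,\E[(1+\tau_0\wedge j)^2].
\]
Letting $j\to\infty$ we obtain $\kappa\le\kappa_*$. \qed

\section{Auxiliary Results}\label{sec:4}

The following two lemmas identify the constant $\gamma$ from both sides. The first shows that no reaction to the price move \eqref{g} reduces the cost of an inventory $y_0$ below $\gamma y_0^2$, up to error terms.

\begin{lem}\label{lemg}
Let $\ell\in[t_*,t_*+1]$ and $m\in L^2[0,\ell]$. Let $x,y$ be continuous functions on $[0,\ell]$ with
\[
y_t+\nu x_t=y_0+\nu x_0+\delta\int_0^t(m_u-x_u)\,du .
\]
Put $M:=2\gamma y_0$ and $\bar\xi:=\max_{[0,\ell]}|x+Mg|$. Then, for a constant $C=C(\delta)$,
\begin{align*}
&\frac\delta2\int_0^\ell m_t^2\,dt+G(x_\ell,y_\ell)-\frac{M^2}2\int_0^\ell(\dot g+\rho g)^2dt\\
&\qquad\ge\gamma y_0^2-C\big(|y_0|\bar\xi+\bar\xi^2+(\ell-t_*)y_0^2\big).
\end{align*}
\end{lem}

\begin{proof}
We have $G(x,y)=\lambda x^2-x(y+\nu x)$ and $\frac12m_t^2-m_tx_\ell\ge-\frac12x_\ell^2$. Hence
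\[
\frac\delta2\int_0^\ell m_t^2\,dt+G(x_\ell,y_\ell)\ge\lambda x_\ell^2-(y_0+\nu x_0)x_\ell+\delta\int_0^\ell\Big(x_tx_\ell-\frac{x_\ell^2}2\Big)dt .
\]
Replacing $x$ by $-Mg$ changes the right-hand side by at most $C(|y_0|\bar\xi+\bar\xi^2)$. Up to the stated errors, the expression in the lemma is therefore at least
\[
My_0+\lambda M^2-M^2\int_0^{t_*}\Big(\frac12(\dot g+\rho g)^2-\delta g+\frac\delta2\Big)dt .
\]
By \eqref{g} the integrand equals $\dot g^2+\rho g\dot g$, so the integral is $I+\rho/2$. The last display thus equals $My_0-(\frac12+I)M^2=\gamma y_0^2$.
\end{proof}

The second lemma provides the function $q$ from which the strategy \eqref{feedback} is built. Define
\begin{equation}\label{h}
h(z,q,p):=\frac12\big(p+\nu(2q-zp)\big)^2-\frac\delta2(2q-zp)^2-\rho zp .
\end{equation}

\begin{lem}\label{lemq}
For every $\eta>0$ there are $z_0>0$ and a smooth nondecreasing function $q:\mathbb R\to(0,\infty)$ such that $q'$ has compact support in $[z_0,\infty)$ and
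\[
q(0)<\gamma+\eta,\qquad q(z)\ge z-bz^2\ \ \text{for all } z,\qquad\sup_{z\in\mathbb R}h(z,q(z),q'(z))<0 .
\]
\end{lem}

\begin{proof}
Let $n(z,M):=\sqrt{z^2+\delta(M-z)^2}$. Expanding the squares, with $\rho\nu=\delta$, gives
\begin{equation}\label{hid}
2h(z,q,p)=(p+\nu M-\rho z)^2-n(z,M)^2\qquad\text{for } M=2q-zp .
\end{equation}
Fix $\theta\in(\sqrt\delta/\rho,1)$ with $1/(2+4\theta I)<\gamma+\eta$. Put $z_1:=1/(1+\nu+\theta)$ and $z_2:=1/(2b)$. Since $2b=\nu+1-1/\rho$, we have
\begin{equation}\label{order}
\frac1{\nu+2}<z_1<z_2<\frac1\nu .
\end{equation}
We first construct a Lipschitz function $q_0$, and then smooth it.

For $0\le z\le M$ let
\[
J(z,M):=M(1-\nu z)+\frac\rho2z^2-\frac12M^2-\theta\int_z^Mn(v,M)\,dv .
\]
Then $J(z,z)=z-bz^2$ and $J(0,M)=M-(\frac12+\theta I)M^2$. For $M>0$,
\[
J_M=1-\nu z-(1+\theta)M-\theta\int_z^Mn_M(v,M)\,dv .
\]
As $n$ is convex and $n_M(M,M)=0$, we have $J_{MM}\le-1$. Also $J_M(z,z)=1-z/z_1$ for $z>0$. So for $z\in[0,z_1]$ the function $J(z,\cdot)$ has a unique maximizer $M(z)>0$ on $[z,\infty)$. It solves $J_M=0$, it is smooth in $z$ by the implicit function theorem, and $M(z_1)=z_1$. Define
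\[
q_0(z):=\begin{cases}
1/(2+4\theta I),&z\le0,\\
J(z,M(z)),&0\le z\le z_1,\\
z-bz^2,&z_1\le z\le z_2,\\
1/(4b),&z\ge z_2 .
\end{cases}
\]
This function is continuous, and $q_0(z)\ge z-bz^2$ for all $z$.

On $[0,z_1]$, with $M=M(z)$, we have
\[
q_0'=J_z=\rho z-\nu M+\theta n(z,M)\ge(\rho-\nu)z+(\theta\sqrt\delta-\nu)(M-z)\ge0 .
\]
In particular $q_0'(z_1-)=(\rho-\nu+\theta)z_1=1-2bz_1$. Hence $q_0$ is nondecreasing, and it is $C^1$ on $[0,\infty)$. The function $J-M$ is homogeneous of degree two, so Euler's identity and $J_M=0$ give $2q_0-zq_0'=M$ on $[0,z_1]$. By \eqref{hid} and \eqref{order},
\[
2h(z,q_0,q_0')=\begin{cases}
(\theta^2-1)\,n(z,M(z))^2<0,&0\le z\le z_1,\\
(1-\nu z)\big(1-(\nu+2)z\big)<0,&z_1\le z\le z_2,\\
-4(\delta-\nu^2)q_0^2<0,&z<0\text{ or }z\ge z_2,
\end{cases}
\]
where the right derivative is used at $0$. Moreover, $p\mapsto h(0,q_0(0),p)$ is increasing for $p\ge0$. So $h<0$ on the compact set
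\[
\mathcal K:=\big\{(z,q_0(z),q_0'(z+)):0\le z\le z_2+1\big\}\cup\big\{(0,q_0(0),p):0\le p\le q_0'(0+)\big\},
\]
and hence on a neighborhood of $\mathcal K$.

For $z_0\in(0,1/2)$ let $\varphi$ be a smooth probability density supported in $[z_0,2z_0]$, and set
\[
q:=q_0*\varphi+2z_0\|q_0'\|_\infty .
\]
Then $q$ is smooth and nondecreasing, $q\ge q_0$, and $q'$ is supported in $[z_0,z_2+2z_0]$. As $z_0\downarrow0$ we have $q(0)\to q_0(0)<\gamma+\eta$, and the distance from $(z,q(z),q'(z))$ to $\mathcal K$ tends to zero uniformly in $z\in[0,z_2+1]$. On each of the two remaining half-lines $q$ is constant and $h=-2(\delta-\nu^2)q^2<0$. So $q$ has the required properties once $z_0$ is small enough.
\end{proof}

\end{document}
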